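# SHARP CONVERGENCE BOUNDS FOR THE OVERLAPPED GROUP METHOD ON SYMMETRIC POSITIVE DEFINITE SYSTEMS

Claude

*Autonomous unpublished manuscript*

## Abstract

The overlapped group (OG) method is known to converge for every symmetric positive definite system and every ordered covering of the unknowns. We study how much one sweep reduces the energy norm of the error of such a system. For arbitrary coverings, we find the best possible bound in terms of the angles between successive unions of consecutive groups. For *sliding* coverings, whose groups are intervals moving from left to right, we give an exact formula, in which overlap simply deletes reflection coefficients of the matrix. For sliding coverings we also bound the rate by the off-diagonal decay of the inverse, with an optimal leading constant and no dependence on the condition number. In particular, nonincreasing bounds $\varepsilon_k<1$ on the normalized corner blocks of the inverse guarantee a rate independent of the dimension if and only if $\sum\varepsilon_k/k<\infty$. Two Toeplitz examples are worked out.

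## 1 Introduction

Discretized differential equations and Gauss–Markov models lead to large symmetric positive definite (SPD) systems

$$Ax=b,\qquad x\in\mathbb R^N. \tag{1}$$

The OG method of Bioucas-Dias [1] visits overlapping groups of unknowns in turn and solves the equations of each group. It is a multiplicative Schwarz method with exact local solvers.

The main theorem of [1] states that the method converges for every SPD matrix and every ordered covering. It gives no estimate for the iteration matrix $M$. A second theorem states that $M=0$ for a sliding window of length $D$ if $A^{-1}=[r_{ij}]$ vanishes for $j-i\ge D$. The paper closes by predicting fast convergence when these entries are merely small. We make both theorems quantitative for SPD systems and determine the decay that the prediction requires.

### 1.1 Spectral Estimates

The identity of Xu and Zikatanov [2], recently extended by Park [3], expresses the energy norm $\|M\|_A$ as a sup-inf over decompositions of a vector. The usual explicit estimates involve extreme eigenvalues. For the Gauss–Seidel (GS) method and a unit diagonal, Oswald [4], [5] proved

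$$1-\|M\|_A^2\ge\frac{\lambda_{\min}}{(1+\frac12\lfloor\log_2 2N\rfloor\lambda_{\max})^2}. \tag{2}$$

Griebel and Oswald [6] treat overlapping subspaces, and [7] contains recent tight bounds for the Kaczmarz method. The eigenvalues of $A$ cannot account for the second theorem of [1], since $M$ may vanish for an arbitrarily ill-conditioned matrix.

### 1.2 Angle and Decay Estimates

A sweep is a product of orthogonal projectors in the energy inner product. For two projectors, one angle determines the rate [8]. For more projectors, the closest earlier results are the angle bounds of Smith, Solmon and Wagner [9], Kayalar and Weinert [8], and Deutsch and Hundal [10]. We take from them the idea of measuring angles between intersections of consecutive subspaces. Angles between individual subspaces do not determine the rate [10]. Bounds based on a single generalized angle are studied in [11], [12].

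Dimension-independent rates are also known for related Gibbs samplers, under block tridiagonal structure [13] or mixing assumptions on a hidden Markov model [14].

### 1.3 Rationale of the Proposed Analysis

Angles should be combined as hyperbolic rotations, one for each run of consecutive groups. Two rotations interact only when one run contains the other. Their strengths therefore accumulate only along nested runs, whereas the bound of [9] loses a factor for every group. This leads to three results for SPD systems, all of which are new as far as we know:

1. For every covering, a bound on $\|M\|_A$ that is attained for each prescribed array of angles.
2. For sliding coverings, an exact formula for $\|M\|_A$.
3. For sliding coverings, an asymptotically sharp bound in terms of the decay of $A^{-1}$.

The tools are classical. The rotations form the Levinson–Schur lattice of a nonstationary process [15], [16]. Related function theory was applied to the stationary Kaczmarz method in [17]. The third result adapts the sector argument of Helson and Szegő [18] and uses Arveson's distance formula [19]. Its constant $1/\pi$ is that of triangular truncation [20], and its summability condition is familiar from Gaussian mixing [21]. Optimal formulas of a different kind for combining correlations were obtained by Peyre [22].

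Sections 2 and 3 define the method, the angles and the lattice. Section 4 states the convergence results, Section 5 gives examples, and Section 6 concludes. The Appendix contains the main proofs.

## 2 Overlapped Group Method

Throughout, $A$ is SPD and $\langle x,y\rangle=x^TAy$, with norm $\|\cdot\|_A$. Orthogonality in the solution space refers to this inner product. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\rho$ the spectral radius. We write $[i,j]=\{i,\dots,j\}$, $V(S)$ for the vectors supported in $S$, $V[i,j]=V([i,j])$, and $A[S|S']$ for a submatrix.

**Definition 1** *An* ordered covering *is a sequence of sets $S_1,\dots,S_n$ with union $[1,N]$. We assume $n\ge2$. It is* sliding *if $S_k=[l_k,u_k]$ with $l_k$ and $u_k$ strictly increasing. In that case, let $\mathrm{in}(i)$ and $\mathrm{out}(i)$ be the first and last $k$ with $i\in S_k$, and set*

$$\mathrm{lag}(i,j)=\mathrm{in}(j)-\mathrm{out}(i),\qquad \mathcal R=\{(i,j):\mathrm{lag}(i,j)\ge1\}.$$

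Thus $\mathcal R$ consists of the pairs $i<j$ that share no group. The covering $g_1(D)$ of [1] has $S_k=[k,k+D-1]$ and $n=N-D+1$. For it, $\mathcal R=\{j-i\ge D\}$, and the lag on $\mathcal R$ is $j-i-D+1$. Block GS and overlapping strips of image lines also give sliding coverings.

Let $P_k$ be the orthogonal projector onto $V(S_k)$. With relaxation parameter $\omega\in(0,2)$, the errors during a sweep satisfy

$$e_k=(I-\omega P_k)e_{k-1},\qquad e_n=M_\omega e_0. \tag{3}$$

The OG method is the case $\omega=1$, and $M=M_1$.

### 2.1 Connection with Alternating Projections

The Friedrichs cosine $c(U,V)$ is the supremum of $|\langle u,v\rangle|$ over $u\in U$ and $v\in V$ that have norm at most one and are orthogonal to $U\cap V$. In finite dimension it satisfies [8], [23, Ch. 9]

$$c(U,V)=c(U^\perp,V^\perp)=\|P_UP_V-P_{U\cap V}\|_A<1. \tag{4}$$

**Definition 2** *For any ordered covering, set*

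$$H_{pq}=V(S_p\cup\dots\cup S_q)^\perp,\qquad c_{pq}=c(H_{p,q-1},H_{p+1,q})\quad(p<q).$$

*For $i<j$, set $\mu(i,j)=c(V[1,j-1],V[i+1,N])$. For a sliding covering, let $\mu_k$ be the largest $\mu(i,j)$ with $\mathrm{lag}(i,j)\ge k$, and let $\mu_k=0$ for $k\ge n$.*

By (4), $c_{pq}$ depends only on the principal submatrix on $S_p\cup\dots\cup S_q$.

Put $R=A^{-1}$, $L=[1,i]$ and $U=[j,N]$. The complements of the subspaces defining $\mu(i,j)$ are $RV(U)$ and $RV(L)$, so

$$\mu(i,j)=\big\|R[L|L]^{-1/2}\,R[L|U]\,R[U|U]^{-1/2}\big\|. \tag{5}$$

Hence $\mu_k$ measures the normalized corner blocks of the inverse. Passing to the principal submatrix of $A$ on an interval containing $[i,j]$ cannot increase $\mu(i,j)$, because both defining subspaces shrink and their intersection is unchanged.

### 2.2 Connection with Linear Prediction

**Definition 3** *Let $\varphi_{ij}\in V[i,j]$ be the unit vector orthogonal to $V[i,j-1]$ with positive $j$-th entry. Let $\psi_{ij}\in V[i,j]$ be the unit vector orthogonal to $V[i+1,j]$ with positive $i$-th entry. The* reflection coefficients *are $\gamma_{ij}=\langle\varphi_{ij},\psi_{ij}\rangle$ for $i<j$.*

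These vectors are the normalized last and first columns of the inverse $[\tilde r_{kl}]$ of the principal submatrix on $[i,j]$. Therefore

$$\gamma_{ij}=\tilde r_{ij}/\sqrt{\tilde r_{ii}\tilde r_{jj}},\qquad |\gamma_{ij}|\le\mu(i,j). \tag{6}$$

For $g_1(D)$ we have $c_{pq}=|\gamma_{p,q+D-1}|$. The columns of $\Phi=[\varphi_{11},\dots,\varphi_{1N}]$ and of $\Psi=[\psi_{1N},\dots,\psi_{NN}]$ form orthonormal bases. The Levinson recursion reads

$$[\varphi_{ij}\ \ \psi_{ij}]=[\varphi_{i+1,j}\ \ \psi_{i,j-1}]\,G(\gamma_{ij}),\qquad G(\gamma)=\frac1{\sqrt{1-\gamma^2}}\begin{bmatrix}1&\gamma\\ \gamma&1\end{bmatrix}. \tag{7}$$

Indeed, a Gram–Schmidt step gives (7) with coefficient $-\langle\varphi_{i+1,j},\psi_{i,j-1}\rangle$, and the inner product of the two resulting vectors equals this coefficient.

Every array $(\gamma_{ij})$ in $(-1,1)$ belongs to an SPD matrix with unit diagonal [16]. To construct it, proceed by induction on $j-i$. The number $\varphi_{i+1,j}^TA\psi_{i,j-1}$ is affine in $a_{ij}$ with positive slope, so it can be set to $-\gamma_{ij}$. The block on $[i,j]$ is then positive definite because $|\gamma_{ij}|<1$. The matrix is Toeplitz if $\gamma_{ij}$ depends only on $j-i$.

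## 3 Lattice of Rotations

A pair $(i',j')$ *encloses* $(i,j)$ if $i'\le i$ and $j\le j'$. A *chain* is a set of pairs totally ordered by this relation. A set is *closed* if it contains every pair that encloses one of its members. The set $\mathcal R$ is closed.

**Definition 4** *Let $(\gamma_{ij})_{1\le i<j\le m}$ be an array in $(-1,1)$ and $\mathcal Q$ a set of pairs. Rotation $(i,j)$ acts on $(x,y)\in\mathbb R^m\times\mathbb R^m$ by applying $G(\gamma_{ij})$ to $(x_j,y_i)$. Apply all rotations in $\mathcal Q$, each before those that enclose it, and write the product as*

$$\Theta_{\mathcal Q}(\gamma)=\begin{bmatrix}X&X'\\ Y&Y'\end{bmatrix},\qquad \Lambda_{\mathcal Q}(\gamma)=\ln\|\Theta_{\mathcal Q}(\gamma)\|. \tag{8}$$

*The subscript is omitted when $\mathcal Q$ contains all pairs.*

Pairs that are not nested act on disjoint coordinates, so the product is well defined. Applying it to a vector takes $O(|\mathcal Q|)$ operations.

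**Lemma 1** *Let $J=\mathrm{diag}(I,-I)$.*

*(i) We have $\Theta_{\mathcal Q}^TJ\Theta_{\mathcal Q}=J$, so $X^TX-Y^TY=I$. Moreover,*

$$\|X\|=\|Y'\|=\cosh\Lambda_{\mathcal Q},\qquad \|Y\|=\sinh\Lambda_{\mathcal Q},\qquad \|YX^{-1}\|=\tanh\Lambda_{\mathcal Q}.$$

*(ii) If $|\gamma_{ij}|\le\gamma'_{ij}$ for all pairs, then $\Lambda_{\mathcal Q}(\gamma)\le\Lambda_{\mathcal Q}(\gamma')$. Changing the signs of whole rows or columns of $\gamma$ preserves $\Lambda_{\mathcal Q}$.*

*(iii) If $\mathcal Q'\subset\mathcal Q$ is closed, then $\Lambda_{\mathcal Q}\le\Lambda_{\mathcal Q'}+\Lambda_{\mathcal Q\setminus\mathcal Q'}$. If $\mathcal Q$ splits into parts that share no row or column, then $\Lambda_{\mathcal Q}$ is the maximum over the parts.*

*(iv) If $\gamma\ge0$, then*

$$\frac1{m-1}\sum_{i<j}\operatorname{artanh}\gamma_{ij}\ \le\ \Lambda(\gamma)\ \le\ \max_{\text{chains }\mathcal C}\ \sum_{(i,j)\in\mathcal C}\operatorname{artanh}\gamma_{ij}. \tag{9}$$

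## 4 Convergence Analysis

The first result has the same hypotheses as the main theorem of [1].

**Theorem 1** *(a) For every SPD matrix, every ordered covering and every $\omega\in(0,2)$,*

$$\|M_\omega\|_A\le\tanh\big(\Lambda(c)+\operatorname{artanh}|1-\omega|\big)<1. \tag{10}$$

*In particular,*

$$\rho(M)\le\|M\|_A\le\tanh\sum_{k=1}^{n-1}\max_p\ \operatorname{artanh}c_{p,p+k}. \tag{11}$$

*(b) For $\omega=1$, (10) is the best possible bound in terms of the array $c$. For every array $(c_{pq})_{1\le p<q\le n}$ in $[0,1)$ and every $D\ge1$, some SPD matrix has these cosines under $g_1(D)$ and satisfies*

$$\|M\|_A=\tanh\Lambda(c),\qquad \rho(M)\ge\|M\|_A^2.$$

Thus the implied bound on the asymptotic rate $-\ln\rho(M)$ is also sharp, within a factor of two. For sliding coverings, keeping track of signs gives an identity.

**Theorem 2** *Let $A$ be SPD with reflection coefficients $\gamma$, and let the covering be sliding. With $X,Y$ the blocks of $\Theta_{\mathcal R}(\gamma)$,*

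$$M=\Psi\,YX^{-1}\Phi^{-1},\qquad \|M\|_A=\tanh\Lambda_{\mathcal R}(\gamma). \tag{12}$$

The coefficients of pairs that share a group have no effect on the norm. Under $g_1(D)$, the OG method has the same energy norm as GS on the matrix obtained by setting the first $D-1$ diagonals of $\gamma$ to zero.

Applying (12) and (4) to the two groups $[1,j-1]$ and $[i+1,N]$ gives

$$\operatorname{artanh}\mu(i,j)=\Lambda_{[1,i]\times[j,N]}(\gamma). \tag{13}$$

We can now compare with the bound of [9],

$$1-\|M\|_A^2\ge\prod_{p<n}\big(1-c(H_{pp},H_{p+1,n})^2\big). \tag{14}$$

Under $g_1(D)$, formula (13) on $[p,N]$ shows that the $p$-th cosine comes from row $p$ of $\mathcal R$. For that row alone, $\cosh\Lambda=\|Y'\|=\prod_q(1-c_{pq}^2)^{-1/2}$. The right side of (14) is therefore $\prod_{p<q}(1-c_{pq}^2)=(\det X)^{-2}$, where $X$ is the triangular block of $\Theta(c)$. Theorem 1 replaces it by $\|X\|^{-2}$. This is never worse, since $X^TX-I$ is positive semidefinite. Example 1 below shows that the gain can be exponential in $N$.

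Call $A$ *sign-coherent* if sign changes of rows and columns make $\gamma$ nonnegative. By (6), this includes three classes of SPD matrices:

1. Stieltjes matrices, whose principal submatrices have nonnegative inverses.
2. Inverses of Stieltjes matrices, since Schur complements preserve the Stieltjes property.
3. Totally nonnegative matrices, for which Cramer's rule gives $(-1)^{i+j}\gamma_{ij}\ge0$.

**Proposition 1** *Let $A$ be SPD and sign-coherent. Among sliding coverings, enlarging the groups cannot increase $\|M\|_A$. Under $g_1(D)$, (10) is an equality for $\omega=1$. If $A$ is also Toeplitz, with $|\gamma_{i,i+k}|=\gamma_k$, then under $g_1(D)$*

$$\sum_{k=D}^{N-1}\frac{N-k}{N-D}\operatorname{artanh}\gamma_k\le\operatorname{artanh}\|M\|_A\le\sum_{k=D}^{N-1}\operatorname{artanh}\gamma_k. \tag{15}$$

**Proof** By Lemma 1(ii), we may replace $\gamma$ by $|\gamma|$ in the norm formula (12). Enlarging the groups shrinks $\mathcal R$, which amounts to setting coefficients to zero. Under $g_1(D)$, relabelling gives $\Lambda_{\mathcal R}(|\gamma|)=\Lambda(c)$, and (9) gives (15). **Q.E.D.**

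For M-matrices, related comparisons of overlaps in weighted maximum norms appear in [24].

We turn to the decay of the inverse. For a sequence $\varepsilon$ in $[0,1)$, put

$$\Sigma(\varepsilon)=\frac1\pi\sum_{k=1}^{n-1}\frac{\arcsin\varepsilon_k}{k}.$$

**Theorem 3** *(a) For every SPD matrix, every sliding covering and every $\eta\in(0,1]$,*

$$\operatorname{artanh}\mu_1\le\operatorname{artanh}\|M\|_A\le(1+\eta)\,\Sigma(\mu)+\frac4\eta\Big(5+\ln\frac1\eta\Big)\operatorname{artanh}\mu_1. \tag{16}$$

*(b) Let $D\ge1$ and $1>\varepsilon_1\ge\dots\ge\varepsilon_{n-1}\ge0$. There is an SPD Toeplitz matrix of order $n+D-1$ such that, under $g_1(D)$, $\mu_k\le\varepsilon_k$ for all $k<n$ and*

$$\operatorname{artanh}\|M\|_A\ge\max\Big\{\Sigma(\varepsilon)-\frac{\varepsilon_1}2,\ \frac{\Sigma(\varepsilon)}2\Big\},\qquad \rho(M)\ge\|M\|_A^2. \tag{17}$$

By (5) and (16), $M=0$ if and only if $A^{-1}$ vanishes on $\mathcal R$. This recovers the SPD case of the second theorem of [1] and adds its converse.

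Now fix $D$ and an infinite nonincreasing sequence $\varepsilon$ in $[0,1)$. Consider all SPD matrices, of all orders, with $\mu_k\le\varepsilon_k$ under $g_1(D)$. Theorem 3 gives

$$\sup\rho(M)<1\iff\sup\|M\|_A<1\iff\sum_{k\ge1}\frac{\varepsilon_k}k<\infty. \tag{18}$$

If the series diverges, the worst value of $\operatorname{artanh}\|M\|_A$ at order $N$ is $(1+o(1))\Sigma(\varepsilon)$. Hence the constant $1/\pi$ cannot be lowered.

The prediction of [1] therefore holds when $\sum\mu_k/k$ is small. Small entries alone do not suffice uniformly in $N$. For any $\varepsilon_1\in(0,1)$, a constant sequence gives matrices with $|r_{ij}|\le\varepsilon_1\sqrt{r_{ii}r_{jj}}$ for $j-i\ge D$ and $\rho(M)\to1$.

For banded matrices, the required decay follows from the polynomial argument of [25].

**Proposition 2** *Let $A$ be SPD with condition number $\kappa$, and let $a_{ij}=0$ for $|i-j|>B$, where $B\ge1$. Put $\sigma=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Under $g_1(D)$,*

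$$\|M\|_A\le\big(42+2\ln(B\sqrt\kappa)\big)\,\sigma^{D/B}.$$

**Proof** Let $s=\lceil(j-i)/B\rceil$. Chebyshev approximation gives a polynomial $p$ of degree less than $s$ with $|1-\lambda p(\lambda)|\le2\sigma^s$ on the spectrum of $A$. For $x\in V[1,i]$ and $y\in V[j,N]$ we have $x^Tp(A)y=0$, so

$$|x^TRy|=|x^TR(I-Ap(A))y|\le2\sigma^s(x^TRx)^{1/2}(y^TRy)^{1/2}.$$

Thus $\mu_k\le2\sigma^{(D+k-1)/B}$. Since $\arcsin x\le\pi x/2$ and $1-\sigma^{1/B}\ge1/(B\sqrt\kappa)$, we get $\Sigma(\mu)\le(1+\ln(B\sqrt\kappa))\sigma^{D/B}$. Finally, (16) with $\eta=1$ and the subadditivity of $\tanh$ give $\|M\|_A\le2\Sigma(\mu)+20\mu_1$. **Q.E.D.**

## 5 Numerical Results

Both examples use the covering $g_1(D)$.

**Example 1:** $a_{ij}=\exp[-(j-i)^2/3]$.

This is the first example of [1]. Its reflection coefficients are those of the Rogers–Szegő polynomials [26, §1.6], namely $\gamma_{i,i+k}=(-1)^ke^{-k/3}$. By (15),

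$$\|M\|_A\le\tanh\sum_{k\ge D}\operatorname{artanh}e^{-k/3} \tag{19}$$

for every $N$, with equality in the limit $N\to\infty$.

| $D$ | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|
| $\rho(M)$ reported in [1], $N=64$ | 0.99227 | 0.95354 | 0.85930 | 0.71047 | 0.53687 | 0.05264 |
| Right side of (19), rounded | 0.9925 | 0.9557 | 0.8682 | 0.7352 | 0.5849 | 0.1252 |

Table 1: Reported spectral radii and limiting energy norms for Example 1.

For $D=1$ and $N=64$, (19) guarantees $1-\|M\|_A^2\ge0.0148$. The reported spectral radius shows that the true value is below $0.0155$. Estimate (2) guarantees about $3\times10^{-5}$, and (14) less than $10^{-19}$. For each fixed $D$, the right side of (14) decays exponentially in $N$, while (19) does not depend on $N$.

**Example 2:** $A=\mathrm{tridiag}(-1,2,-1)$.

Here (6) gives $\gamma_{i,i+k}=1/(k+1)$. The upper sum in (15) telescopes, and the two sums differ by at most one. Therefore

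$$\frac{D(D+1)}{N(N+1)}\le\frac{1-\|M\|_A}{1+\|M\|_A}\le e^2\,\frac{D(D+1)}{N(N+1)}.$$

The gain over GS is of order $D^2$.

## 6 Concluding Remarks

For SPD systems, a lattice of hyperbolic rotations gives the optimal bound on an OG sweep in terms of the cosines $c_{pq}$. For sliding coverings it gives the energy norm exactly, and (18) identifies the decay of the inverse that guarantees a rate independent of the dimension.

The exact values concern the energy norm. The spectral radius of an individual matrix can be smaller, as Table 1 shows. Coverings that are not sliding, such as square windows on an image, are covered only by Theorem 1. The nonsymmetric matrices allowed in the second theorem of [1] are not treated here.

## A Appendix

### A.1 Proof of Lemma 1

(i) Every rotation preserves $\|x\|^2-\|y\|^2$, so $\Theta_{\mathcal Q}^TJ\Theta_{\mathcal Q}=J$. The hyperbolic CS decomposition [27] states that such a matrix has the form

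$$\begin{bmatrix}U_1&0\\0&U_2\end{bmatrix}\begin{bmatrix}\cosh\Delta&\sinh\Delta\\ \sinh\Delta&\cosh\Delta\end{bmatrix}\begin{bmatrix}U_3&0\\0&U_4\end{bmatrix},$$

with $U_k^TU_k=I$ and $\Delta\ge0$ diagonal. Then $\Lambda_{\mathcal Q}=\|\Delta\|$, and the norm formulas follow.

(ii) We have $|\Theta_{\mathcal Q}(\gamma)|\le\Theta_{\mathcal Q}(\gamma')$ entrywise. Sign changes of rows and columns conjugate $\Theta_{\mathcal Q}$ by a diagonal matrix of signs.

(iii) In the first case $\Theta_{\mathcal Q}=\Theta_{\mathcal Q'}\Theta_{\mathcal Q\setminus\mathcal Q'}$. In the second, the parts act on disjoint coordinates.

(iv) Put $\tau_{ij}=\operatorname{artanh}\gamma_{ij}$. For the lower bound, start with $x_2=\dots=x_m=y_1=\dots=y_{m-1}=1$ and $x_1=y_m=0$. For positive $a,b$,

$$(a+\gamma b)(\gamma a+b)\ge(1+\gamma)^2ab.$$

So rotation $(i,j)$ multiplies the product of the $2(m-1)$ positive coordinates by at least $e^{2\tau_{ij}}$. Their quadratic mean is at least their geometric mean, which proves the bound.

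For the upper bound, write rotation $(i,j)$ as $\exp(\tau_{ij}E_{ij})$, where $E_{ij}$ exchanges $x_j$ and $y_i$ and annihilates the other coordinates. Let $t_{ij}$ be the largest sum of the weights $\tau$ over a chain with outermost pair $(i,j)$. Let $E(t)$ be the sum of the $E_{ij}$ with $t_{ij}-\tau_{ij}<t<t_{ij}$.

Nested pairs have disjoint time intervals, in the required order. Generators that are active together therefore act on disjoint coordinates, and $\|E(t)\|\le1$. The solution operator of $\dot v=E(t)v$ on $[0,\max t_{ij}]$ is $\Theta$. Hence $\Lambda\le\max t_{ij}$. **Q.E.D.**

### A.2 Proof of Theorem 1(a)

We first prove an elementary inequality. Suppose that

$$f+h'=h+f',\qquad f\perp h',\qquad h\perp f',\qquad |\langle f,h\rangle|\le c\|f\|_A\|h\|_A,$$

with $0\le c<1$. Then, componentwise,

$$\begin{bmatrix}\|f\|_A\\ \|h\|_A\end{bmatrix}\le G(c)\begin{bmatrix}\|f'\|_A\\ \|h'\|_A\end{bmatrix}. \tag{20}$$

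By symmetry it suffices to prove the first row, and we may assume $f\ne0$. Let $v$ be the unit vector along the component of $f$ orthogonal to $h$. Then $\langle f,v\rangle\ge\sqrt{1-c^2}\,\|f\|_A$, so the component of $v$ orthogonal to $f$ has norm at most $c$. It follows that

$$\sqrt{1-c^2}\,\|f\|_A\le\langle f,v\rangle=\langle f',v\rangle-\langle h',v\rangle\le\|f'\|_A+c\|h'\|_A .$$

Now consider a sweep (3). For $p\le q$, the errors $e_{p-1},\dots,e_q$ have the same projection $w_{pq}$ onto $H_{pq}$. Set also $w_{k+1,k}=e_k$ and $H_{k+1,k}=\mathbb R^N$. For $p\le q$, define

$$f_{pq}=w_{p,q-1}-w_{pq}\in H_{p,q-1}\cap H_{pq}^\perp,\qquad h_{pq}=w_{p+1,q}-w_{pq}\in H_{p+1,q}\cap H_{pq}^\perp.$$

For $p<q$,

$$f_{pq}+h_{p,q-1}=w_{p+1,q-1}-w_{pq}=h_{pq}+f_{p+1,q},$$

and both sums are orthogonal. Thus (20) applies with $c=c_{pq}$, $f'=f_{p+1,q}$ and $h'=h_{p,q-1}$.

Put $\theta=\operatorname{artanh}|1-\omega|$ and $\delta_k=(\|e_{k-1}\|_A^2-\|e_k\|_A^2)^{1/2}$. Since $f_{kk}=P_ke_{k-1}$ and $h_{kk}=(1-\omega)f_{kk}$,

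$$\|f_{kk}\|_A=\delta_k\cosh\theta,\qquad \|h_{kk}\|_A=\delta_k\sinh\theta.$$

All rotations have nonnegative entries, so the inequalities (20) can be composed in the order of Definition 4. With $Y,Y'$ the blocks of $\Theta(c)$, this gives

$$\big(\|h_{pn}\|_A\big)_{p=1}^n\le(Y\cosh\theta+Y'\sinh\theta)\,\delta.$$

Because $H_{1n}=\{0\}$, the error $e_n$ is the orthogonal sum of the $h_{pn}$. By Lemma 1(i),

$$\|e_n\|_A^2\le\sinh^2(\Lambda(c)+\theta)\,\big(\|e_0\|_A^2-\|e_n\|_A^2\big).$$

Rearranging gives (10). A chain has at most one pair for each value of $q-p$, so (9) gives (11). **Q.E.D.**

### A.3 Proof of Theorem 2

Write $u(i)=u_{\mathrm{out}(i)}$ and $l(j)=l_{\mathrm{in}(j)}$. Then

$$(i,j)\in\mathcal R\iff j>u(i)\iff i<l(j).$$

Set $v_0=e_0$ and $v_i=e_{\mathrm{out}(i)}$, so that $v_N=e_n$. The difference $v_{i-1}-v_i$ vanishes unless $i=l_k$ for some $k$, in which case it equals $e_{k-1}-e_k$. Consequently,

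$$v_{i-1}-v_i\in V[i,u(i)],\qquad v_i\perp V[i,u(i)]. \tag{21}$$

Define $x_{ij}=\langle v_{i-1},\varphi_{ij}\rangle$ and $y_{ij}=\langle v_i,\psi_{ij}\rangle$. For $(i,j)\in\mathcal R$, (21) also gives $x_{ij}=\langle v_i,\varphi_{ij}\rangle$. Taking the inner product of (7) with $v_i$ yields

$$\begin{bmatrix}x_{ij}\\ y_{ij}\end{bmatrix}=G(\gamma_{ij})\begin{bmatrix}x_{i+1,j}\\ y_{i,j-1}\end{bmatrix},\qquad (i,j)\in\mathcal R.$$

These are the rotations of $\Theta_{\mathcal R}$. Their inputs are $d_j=x_{l(j),j}$ and $y_{i,u(i)}$, and the latter vanish by (21). Their outputs are

$$x_{1j}=\langle e_0,\varphi_{1j}\rangle,\qquad y_{iN}=\langle e_n,\psi_{iN}\rangle,$$

where we used $v_i-e_n\in V[i+1,N]$. Hence $\Phi^{-1}e_0=Xd$ and $\Psi^{-1}e_n=Yd$. Since $X$ is invertible, this proves the formula for $M$. Both bases are orthonormal, so Lemma 1(i) gives the norm. **Q.E.D.**

### A.4 Proof of Theorem 3(a)

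Put $T=YX^{-1}$, so that $T_{ij}=\langle M\varphi_{1j},\psi_{iN}\rangle$. If $(i,j)\in\mathcal R$ and $e_0=\varphi_{1j}$, the first $\mathrm{out}(i)$ steps leave the error unchanged. The later corrections are orthogonal to $\psi_{iN}$. Thus $T_{ij}=\langle\varphi_{1j},\psi_{iN}\rangle$ on $\mathcal R$.

The first $i$ columns of $\Psi$ span $V[i+1,N]^\perp$, and columns $j,\dots,N$ of $\Phi$ span $V[1,j-1]^\perp$. Therefore

$$\big\|T\big[[1,i]\,\big|\,[j,N]\big]\big\|=\mu(i,j),\qquad (i,j)\in\mathcal R. \tag{22}$$

This proves the lower bound in (16). For the upper bound, we first ignore the decay of $\mu_k$.

**Lemma 2** *Consider a sliding covering with $n$ groups and $\mu_1\le\mu$, where $0<\mu<1$. Put $\alpha=\arcsin\mu$ and $\tau=\operatorname{artanh}\mu$. For every $t>0$,*

$$\Lambda_{\mathcal R}(\gamma)\le\tau+e^t\,\frac\alpha\pi\ln\Big(1+\frac{2n}t\Big).$$

**Proof** Write $\Lambda=\Lambda_{\mathcal R}(\gamma)$. We may assume $\Lambda\ge\tau$.

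*Step 1: a polynomial.* Arveson's formula [19] states that the spectral distance from a block matrix to the block lower triangular matrices is the largest norm of its corner submatrices strictly above the block diagonal. Group the rows of $T$ by $\mathrm{out}$ and its columns by $\mathrm{in}$. By (22), there is a real matrix $T_0$ that agrees with $T$ on $\mathcal R$ and has $\|T_0\|\le\mu$.

An input placed in $x_j$ reaches only rotations that enclose a pair of $\mathcal R$ in column $j$. Hence $X$ is lower triangular and $Y$ vanishes outside $\mathcal R$. Set

$$W=Y^T(T-T_0)X=Y^TY-Y^TT_0X.$$

A nonzero term $Y_{ik}(T-T_0)_{ij'}X_{j'j}$ of $W_{kj}$ requires

$$\mathrm{in}(k)>\mathrm{out}(i)\ge\mathrm{in}(j')\ge\mathrm{in}(j).$$

Choose a real vector $d$ with $\|d\|=1$ and $\|Yd\|=\sinh\Lambda$. Then

$$F(z)=1+2\sum_{k,j}d_kW_{kj}d_j\,z^{\mathrm{in}(k)-\mathrm{in}(j)}$$

is a real polynomial of degree less than $n$, with $F(0)=1$.

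For $|z|=1$, let $d(z)_j=z^{-\mathrm{in}(j)}d_j$ and write $\|Yd(z)\|=\sinh s$. Then $\|Xd(z)\|=\cosh s$ and $F(z)=1+2d(z)^*Wd(z)$. It follows that

$$|F(z)-\cosh2s|\le\mu\sinh2s. \tag{23}$$

At $z=1$ we have $s=\Lambda$, so

$$F(1)\ge\frac{\cosh(2\Lambda-\tau)}{\cosh\tau}\ge\cosh(2\Lambda-2\tau). \tag{24}$$

*Step 2: its range.* Let $\Omega=\{\cosh w:|\operatorname{Im}w|\le\alpha\}$. This is the convex region bounded by the hyperbola branch $\cosh(a+\mathrm i\alpha)$, $a\in\mathbb R$, and it contains $[1,\infty)$. Expansion gives

$$|\cosh(a+\mathrm i\alpha)-\cosh2s|^2=(\cosh a-\cos\alpha\cosh2s)^2+\mu^2\sinh^22s.$$

Thus every disc (23) lies in $\Omega$. By convexity and the Poisson formula, $F$ maps the closed unit disc into $\Omega$.

*Step 3: the Schwarz lemma.* On the strip $|\operatorname{Im}w|<\min(2\alpha,\pi/2)$, the function $\cosh$ identifies only $w$ and $-w$, and $\tanh^2(\pi w/(4\alpha))$ is even and analytic. Hence

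$$\chi(\cosh w)=\tanh^2\frac{\pi w}{4\alpha}$$

defines a function analytic near $\Omega$, with $\chi(1)=0$ and $|\chi|\le1$ on $\Omega$. The Schwarz lemma gives $|\chi(F(z))|\le|z|$.

Let $r=e^{-t/n}$ and $\ell=(\alpha/\pi)\ln(1+2n/t)$. For $|z|=r^2$, write $F(z)=\cosh w$ with $|\operatorname{Im}w|\le\alpha$. The Taylor coefficients of $\operatorname{artanh}$ and $\sinh$ are nonnegative, so

$$|w|\le\frac{4\alpha}\pi\operatorname{artanh}r\le2\ell,\qquad |F(z)-1|=2|\sinh(w/2)|^2\le2\sinh^2\ell.$$

The maximum principle for $z^{-n}(F(z)-1)$ on $|z|\ge r^2$ now gives

$$F(1)-1\le2e^{2t}\sinh^2\ell\le2\sinh^2(e^t\ell).$$

Comparison with (24) yields $\Lambda-\tau\le e^t\ell$. **Q.E.D.**

*Localization.* Let $\mathcal Q\ne\emptyset$ consist of the pairs of a closed set that lie in a window $[i_*,j_*]$, and suppose $\mu(i,j)\le\mu$ on $\mathcal Q$. List its minimal pairs in increasing order as $(i_1,j_1),\dots,(i_{m-1},j_{m-1})$. Then $\mathcal Q$ is the set $\mathcal R$ of the sliding covering

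$$[i_*,j_1-1],\quad[i_1+1,j_2-1],\quad\dots,\quad[i_{m-1}+1,j_*].$$

Passing to the principal submatrix on the window preserves $\gamma_{ij}$ and does not increase $\mu(i,j)$. Hence Lemma 2 bounds $\Lambda_{\mathcal Q}$, with $m$ in place of $n$. If $m=2$, then (13) gives $\Lambda_{\mathcal Q}\le\operatorname{artanh}\mu$.

*Changing scale.* Put $\alpha_k=\arcsin\mu_k$, $\tau_k=\operatorname{artanh}\mu_k$ and $t=\frac12\ln(1+\eta)$. For integers $K\ge1$ and $s\ge0$, define the closed set

$$\mathcal R(K,s)=\Big\{(i,j):\Big\lceil\frac{\mathrm{in}(j)-s}K\Big\rceil>\Big\lceil\frac{\mathrm{out}(i)}K\Big\rceil\Big\}.$$

Its pairs have lag at least $s+1$, and $\mathcal R(1,0)=\mathcal R$. Suppose that $s+1\ge K$, that $\mu_K>0$, and that $K'$ is a multiple of $K$. Then

$$\mathcal R(K,s)\supset\mathcal R(K',s)\supset\mathcal R(K',s+K').$$

On the first difference, the two ceilings at scale $K'$ are equal. Splitting by their common value gives parts that share no row or column. Each part is the restriction of $\mathcal R(K,s)$ to a window. Within a part, $\lceil\mathrm{out}(i)/K\rceil$ takes at most $K'/K-1$ values, and each value supports at most one minimal pair. Localization therefore applies with $m\le K'/K$.

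On the second difference, the two ceilings at scale $K'$ differ by one. This set splits in the same way into rectangles, for which $m=2$. Lemma 1(iii) gives

$$\Lambda_{\mathcal R(K,s)}\le\Lambda_{\mathcal R(K',s+K')}+2\tau_K+e^t\frac{\alpha_K}\pi\ln\Big(1+\frac{2K'}{Kt}\Big). \tag{25}$$

*Summing over scales.* Start with $K_0=1$ and $s_0=0$. While $\mu_{K_\nu}>0$, let $K_{\nu+1}$ be the least power of two above $K_\nu$ with $\alpha_{K_{\nu+1}}\le e^{-t}\alpha_{K_\nu}$. Set $s_{\nu+1}=s_\nu+K_{\nu+1}$, which preserves $s_\nu+1\ge K_\nu$. The process stops because $\mu_k=0$ for $k\ge n$. By (6), all rotations in the final set are identities.

Minimality gives $\alpha_k\ge e^{-t}\alpha_{K_\nu}$ for $k\le K_{\nu+1}/2$. Hence

$$\alpha_{K_\nu}\ln\frac{K_{\nu+1}}{2K_\nu}\le e^t\sum_{K_\nu\le k<K_{\nu+1}/2}\frac{\alpha_k}k.$$

The logarithm in (25) is at most $\ln(K'/(2K))+\ln(6/t)$, and $e^t\alpha_K/\pi\le\tau_K$. The function $\alpha\mapsto\operatorname{artanh}\sin\alpha$ is convex and vanishes at zero, so $\tau_{K_\nu}\le e^{-\nu t}\tau_1$. Summing (25) gives

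$$\Lambda_{\mathcal R}\le e^{2t}\,\Sigma(\mu)+\frac{2+\ln(6/t)}{1-e^{-t}}\,\tau_1.$$

Since $e^{2t}=1+\eta$, $t\ge\eta/3$ and $1-e^{-t}\ge\eta/4$, Theorem 2 gives (16). **Q.E.D.**

### A.5 Proofs of Theorems 1(b) and 3(b)

Both constructions use $g_1(D)$ and an SPD matrix with unit diagonal whose reflection coefficients are nonnegative on $\mathcal R$ and zero elsewhere. Such matrices exist by Section 2.2.

*The spectral radius.* For these matrices $\Theta_{\mathcal R}=\Theta\ge0$ entrywise. Recursion (7), started from the coordinate vectors, gives $[\Phi\ \ \Psi]=[I\ \ I]\,\Theta^T$. Thus $\Phi=(X+X')^T$, and

$$(I-M)\Phi X=\Phi X-\Psi Y=[I\ \ I]\,\Theta^TJ\Theta\begin{bmatrix}I\\0\end{bmatrix}=I.$$

Consequently $(I-M)^{-1}=\Phi X\ge X^TX\ge0$ entrywise. By the Perron–Frobenius theorem, this matrix has a real eigenvalue $\lambda\ge\|X\|^2=\cosh^2\Lambda_{\mathcal R}$. So $M$ has the eigenvalue

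$$1-1/\lambda\ge\tanh^2\Lambda_{\mathcal R}=\|M\|_A^2.$$

*Theorem 1(b).* Take $\gamma_{p,q+D-1}=c_{pq}$ for $p<q$. The cosines are then the prescribed ones, and relabelling gives $\Lambda_{\mathcal R}(\gamma)=\Lambda(c)$. Theorem 2 completes the proof.

*Theorem 3(b).* Put $\beta_k=\pi^{-1}\arcsin\varepsilon_k<1/2$, and take $\gamma_{ij}=\beta_k/k$ on pairs of lag $k\ge1$. The matrix is Toeplitz. By (15),

$$\operatorname{artanh}\|M\|_A\ge\sum_{k=1}^{n-1}\Big(1-\frac{k-1}{n-1}\Big)\frac{\beta_k}k\ge\max\{\Sigma(\varepsilon)-\beta_1,\ \beta_1\}.$$

Since $\beta_1\le\varepsilon_1/2$, this gives (17).

It remains to bound $\mu(i,j)$ for a pair of lag $k$. Put $\beta=\beta_k$. Let $\tilde A$ be the Toeplitz matrix of order $i+N-j+1$ with symbol $w(z)=|1-z|^{-2\beta}$. Its partial autocorrelation at distance $s$ is $\beta/(s-\beta)$ [28], and our reflection coefficient is the negative of this number. For $p,q\ge0$,

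$$0\le\gamma_{i-p,j+q}=\frac{\beta_{k+p+q}}{k+p+q}\le\frac\beta{1+p+q-\beta}=-\tilde\gamma_{i-p,\,i+1+q}.$$

By (13) and Lemma 1(ii), $\mu(i,j)\le\tilde\mu(i,i+1)$.

We bound the last quantity as in [18]. The function $h=\cos(\pi\beta)(1-z)^{-2\beta}$ belongs to the Hardy space $H^1$. On the circle, $|h|=w\cos\pi\beta$ and $|\arg h|\le\pi\beta$, so $|w-h|\le w\sin\pi\beta$. If the polynomial $u$ has only exponents above $i$ and $v$ only exponents up to $i$, then $\int u\bar vh=0$. Therefore

$$\Big|\int u\bar v\,w\Big|\le\sin(\pi\beta)\Big(\int|u|^2w\Big)^{1/2}\Big(\int|v|^2w\Big)^{1/2}.$$

By Definition 2, $\tilde\mu(i,i+1)\le\sin\pi\beta=\varepsilon_k$. Since $\varepsilon$ is nonincreasing, $\mu_k\le\varepsilon_k$ for all $k<n$. **Q.E.D.**
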